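# Structurally Stable Chattering of Minimizers in Variational Problems with Nonsmooth Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order tests based on the true Hamiltonian usually require it to be $C^2$ near the extremal, or require the extremal to consist of finitely many smooth arcs. We show that these cases do not cover the minimizers of generic problems. For control-affine Bolza problems whose control set is a planar convex body or a polytope of dimension at least two, we construct $C^2$-open sets of data, endpoint conditions included, on which minimizers exist and no optimal control is piecewise continuous. Such sets accumulate at every problem whose minimizer is singular on a two-dimensional face, provided it satisfies normality, quadratic growth and explicit nondegeneracy and bracket conditions. Open sets of the same kind exist among two-input time-optimal problems in every dimension $n\ge3$, and among relaxed problems with nonconvex Lagrangians in the plane. For $n=3$, all time-optimal trajectories between two open sets pass through one point, where they chatter.

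**2020 Mathematics Subject Classification.** 49K15, 49K05, 49K40, 49N60.

**Key Words and Phrases:** Bolza problem, true Hamiltonian, chattering, singular extremal, Goh condition, structural stability.

## 1 Introduction

We study the minimizers of the Bolza problem

$$\text{(P)}\qquad \text{minimize }\ \ell(x(0),x(1))+\int_0^1L(t,x,\dot x)\,dt\quad\text{subject to }\ \phi(x(0),x(1))=0,$$

where $x(t)\in\mathbb R^n$ and $\phi$ takes values in $\mathbb R^r$. Its true Hamiltonian is

$$H(t,x,p):=\sup_v\{p\cdot v-L(t,x,v)\}.$$

We also study the control-affine problem

$$\text{(C)}\qquad \text{minimize }\ J(x,u):=\ell(x(0),x(1))+\int_0^1g_{u(t)}(t,x)\,dt$$

subject to

$$\dot x=f_{u(t)}(t,x),\qquad u(t)\in U\subset\mathbb R^m,\qquad \phi(x(0),x(1))=0.$$

Here $f_u:=f_0+\sum u_if_i$ and $g_u:=g_0+\sum u_ig_i$. The true Hamiltonian of (C) is $\mathcal H:=\max_{u\in U}\{p\cdot f_u-g_u\}$.

Zeidan [18] obtained the accessory problem and the Riccati conditions for (P) and (C) when the true Hamiltonian is $C^2$ near the extremal and has an integrable Hessian. She also proposed weakening this assumption. Second-order theories now exist for bang-bang extremals [4], bang-singular extremals [6], [16], and piecewise regular extremals [2]. In each of them the extremal consists of finitely many arcs of fixed type.

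It is natural to ask whether theories of this kind cover at least the minimizers of a *generic* problem. Positive answers to analogous questions are known in semi-algebraic optimization [11] and for control problems with smooth Hamiltonians [8].

The known obstruction is chattering, discovered by Fuller [12]. In his problem it is caused by a singular arc of order two, which an arbitrarily small change of the cost destroys. Spiralling analogues for vector controls appear in [9] and [19]. Kupka [14] proved that, in high dimension, an open set of single-input systems possesses *some* chattering extremals. Zelikin and Borisov [19] described these extremals and built optimal syntheses from them. Chaotic versions for a triangular control set are found in [20].

The extremals in these genericity results issue from strata on which all brackets of length at most four vanish. The results do not assert that, for an open set of systems, the corresponding endpoints fill an open set. In the opposite direction, Boarotto and Sigalotti [7] bound the order of accumulation of switchings for generic single-input systems. Agrachev and Biolo [1] exclude chattering for disc-valued controls in $\mathbb R^3$ near points where a bracket inequality holds. To our knowledge, it has remained possible that a small change of the data and of the endpoints always produces a minimizer with finitely many arcs.

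The aim of this paper is to show that this is false. The simplest counterexample is

$$\text{minimize }\int_0^1\Big\{\tfrac12|x|^2-\varepsilon\big(t-\tfrac12\big)x_1u_2\Big\}dt,\qquad \dot x=u\in[-1,1]^2,\quad x(0)=x(1)=0. \tag{1.1}$$

For small $\varepsilon>0$, every minimizer of (1.1) chatters. The same is true for every problem (C) whose dynamics, cost and endpoint conditions are $C^2$-close to those of (1.1).

The mechanism involves only brackets of length at most three. Near a singular arc with two inputs, let $b$ be the Poisson bracket of the two switching functions. Where $b\ne0$, the Goh condition forces an optimal control onto the boundary of the control set. We prove that its average over any time interval of length comparable to $|b|$ is nevertheless well inside the set. The oscillations therefore accumulate where $b$ changes sign. Since $b$ is a scalar, a change of sign survives small perturbations.

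The paper is organized as follows. Section 2 contains a multiplier rule and a stability lemma. Section 3 proves the main estimate, which is stated for Hamiltonian systems. Section 4 constructs the open sets for (C), with any prescribed number of chattering times. It also shows that they occur for every smooth system with two independent controlled fields along a face of $U$. Section 5 treats time-optimal problems and the problem (P). In dimension three with a disc as control set, the Hessian of the true Hamiltonian grows exactly like $|t-t_*|^{-2}$ near the chattering time $t_*$.

The results assert openness, not density in the space of all problems. They do not cover single-input systems.

## 2 Preliminary Results

Throughout, one of the following holds:

* $U\subset\mathbb R^2$ is compact and convex with nonempty interior, and $F:=U$;
* $U$ is a polytope and $F$ is one of its two-dimensional faces.

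After an affine change of the control, $F\subset\mathbb R^2\times\{0\}$. We write $F^\circ$ and $\partial F$ for its relative interior and boundary, and $v^\perp:=(-v_2,v_1)$ for $v\in\mathbb R^2$.

Fix a smooth arc $\bar x$ and a closed tube $\mathcal T:=\{(t,x):|x-\bar x(t)|\le\delta_0\}$. The radius $\delta_0$ need not be small. Let $\mathcal D$ be the Banach space of data $d=(f_i,g_i,\ell,\phi)$ of class $C^2$ on $\mathcal T$ and on the product of its end sections.

A *minimizer* of $d$ is a pair that minimizes $J$ among the admissible pairs in $\mathcal T$. It is *interior* if $\|x-\bar x\|_\infty<\delta_0$. An interior minimizer is a strong local minimizer. It is a global one if $\mathcal T$ contains all admissible trajectories.

For functions of $t$ and $z=(x,p)$ we put

$$\vec h:=(h_p,-h_x),\qquad \{h,k\}:=h_p\cdot k_x-h_x\cdot k_p.$$

A *multiplier* of $(x,u)$ is a triple $(\lambda,\gamma,p)$, with $\lambda\ge0$ and $(\lambda,\gamma)\neq0$, such that for $h_i:=p\cdot f_i-\lambda g_i$ and $h_u:=h_0+\sum u_ih_i$,

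$$\dot z=\vec h_{u(t)}(t,z),\qquad h_{u(t)}(t,z)=\max_{w\in U}h_w(t,z)\quad\text{a.e.}, \tag{2.1}$$

$$(p(0),-p(1))=\nabla(\lambda\ell+\gamma\cdot\phi)(x(0),x(1)). \tag{2.2}$$

It is *normal* if $\lambda>0$, and we then take $\lambda=1$. A solution $(z,u)$ of (2.1) is an *extremal*. We set

$$\sigma:=(h_1,h_2),\qquad b:=\{h_1,h_2\}.$$

**Definition 2.1.** A time $t_*$ is a *chattering time* of $u$ if there are disjoint intervals converging to $t_*$ on which the essential oscillation of $u$ is bounded below by a positive constant.

If $u$ has a chattering time, then no representative of $u$ is piecewise continuous or of bounded variation. The same holds for $\dot x$ when $u$ takes values in $F$ and $f_1,f_2$ are linearly independent.

**Definition 2.2.** Let $\mathcal O(u)$ be the open set of those $t\in(0,1)$ near which $u$ lies a.e. in a compact subset of $F^\circ$. An extremal satisfies the *Goh condition* if $b=0$ on $\mathcal O(u)$.

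The next lemma is a form of Goh's necessary condition [13]; see also [3, Chapter 20]. We include a proof, by the usual oscillating variations, because we need one multiplier that works on all of $\mathcal O(u)$.

**Lemma 2.1.** *Every interior minimizer has a multiplier that satisfies the Goh condition.*

*Proof.* Adjoin the running cost as a state. Write $\hat x$ for the extended state and $\hat f_i:=(f_i,g_i)$. A prime denotes the derivative in $\hat x$, and $[\hat f_1,\hat f_2]:=\hat f_2'\hat f_1-\hat f_1'\hat f_2$.

A *variation* is a triple $(\alpha,w,\theta)$, where $\alpha\in\mathbb R^n$, $w$ is a measurable $U$-valued function, and $\theta\in C_c^\infty(\mathcal O(u))$. To it we associate the solution of

$$\dot\xi=\hat f_u'\xi+\hat f_w-\hat f_u+\theta[\hat f_1,\hat f_2],\qquad \xi(0)=(\alpha,0), \tag{2.3}$$

with coefficients evaluated along the minimizer.

Let the variation range over the convex hull of finitely many. Choose $\chi\in C_c^\infty(\mathcal O(u))$ equal to $1$ on the supports of the functions $\theta$. For a small fixed $a>0$ and for $s\downarrow0$, put

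$$\omega:=\frac{a^2}{2s},\qquad y:=\frac a\omega(\chi\cos\omega t,\ \theta\sin\omega t),\qquad u_s:=(1-s)u+sw+\dot y.$$

Then $u_s\in U$, because $u+\dot y/(1-s)\in U$. Moreover $y=O(s)$, and in the weak* topology of $L^\infty$,

$$\dot y\to0,\quad y/s\to0,\quad y_i\dot y_i/s\to0,\quad y_1\dot y_2/s\to\theta,\quad y_2\dot y_1/s\to-\theta.$$

Let $\hat x_s$ be the trajectory of $u_s$ starting at $\hat x(0)+s(\alpha,0)$. Put $\zeta:=\hat x_s-\hat x-\sum y_i\hat f_i$. Gronwall's lemma gives $\zeta=O(s)$, and then

$$\dot\zeta=\hat f_u'\zeta+s(\hat f_w-\hat f_u)+\sum_i y_i\Big(\hat f_u'\hat f_i-\frac{d}{dt}\hat f_i\Big)+\sum_i\dot y_i\hat f_i'\zeta+\sum_{i,j}\dot y_iy_j\hat f_i'\hat f_j+O(s^2).$$

The functions $\zeta/s$ are equi-Lipschitz. By the weak limits above, they converge to the solution of (2.3). Hence

$$\hat x_s(1)=\hat x(1)+s\xi(1)+o(s) \tag{2.4}$$

uniformly in the variation. The left side depends continuously on the variation.

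Let $K\subset\mathbb R^r\times\mathbb R$ consist of the pairs $(\delta\phi,\delta J+\tau)$, where $\tau\ge0$ and $\delta\phi,\delta J$ are the first-order changes determined by (2.3). This set is convex. If $0$ were interior to $K$, then (2.4) and Brouwer's theorem would give an admissible pair of smaller cost. Thus there is $(\gamma,\lambda)\ne0$, with $\lambda\ge0$, such that $\gamma\cdot\delta\phi+\lambda\,\delta J\ge0$ for all variations.

Define $p$ by the adjoint equation and the terminal part of (2.2). Then the last inequality reads

$$\big(\partial_{x(0)}(\lambda\ell+\gamma\cdot\phi)-p(0)\big)\cdot\alpha-\int_0^1(h_w-h_u+\theta b)\,dt\ge0.$$

Since $\alpha$, $w$ and $\theta$ are arbitrary, we obtain (2.1), (2.2) and the Goh condition. ∎

Below, convergence of pairs means uniform convergence of the states and weak* convergence of the controls.

**Lemma 2.2.** *Suppose that $d$ has an interior minimizer all of whose multipliers are normal, and let $d_j\to d$ in $\mathcal D$. Then $d_j$ has minimizers for large $j$. Any sequence of them has a subsequence converging to a minimizer of $d$. Any corresponding multipliers, scaled so that $\lambda_j+|\gamma_j|=1$, converge along a further subsequence to a multiplier of the limit.*

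*Proof.* Consider the vectors $\delta\phi$ produced at the given minimizer by variations with $\theta=0$. They form a convex set. This set contains $0$ in its interior, since a separating vector would give a multiplier with $\lambda=0$. Choose finitely many variations whose vectors surround $0$.

For fixed small $s$ and large $j$, (2.4) and Brouwer's theorem give an admissible pair for $d_j$ whose cost is at most the minimum of $d$ plus $O(s)$. Hence the optimal value is upper semicontinuous at $d$.

Trajectories in $\mathcal T$ are equi-Lipschitz, the set of controls is weak* compact, and the dynamics and cost are affine in $u$. This gives existence and convergence of minimizers. For the same reasons, (2.2), the adjoint equation and the integrated maximum condition pass to the limit. ∎

## 3 Necessary Conditions near a Singular Extremal

In this section $h=(h_0,h_1,h_2)$ is any triple of $C^2$ functions of $(t,z)$, not necessarily affine in $p$. Extremals are defined by (2.1) with $U=F$. The true Hamiltonian is thus

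$$h_0+\max_{u\in F}u\cdot\sigma. \tag{3.1}$$

When $F$ is a triangle, (3.1) is an arbitrary maximum of three $C^2$ functions.

Fix a smooth function $\bar u:[0,1]\to F^\circ$. Choose $\rho>0$ such that $F$ contains the disc of radius $\rho$ about each $\bar u(t)$. Define

$$Dk:=k_t+\{h_{\bar u(t)},k\},\qquad c:=D\sigma,\qquad R_{ij}:=\{h_j,c_i\}\quad(i,j=1,2).$$

Along an extremal, with $v:=u-\bar u$, every $C^1$ function $k$ satisfies

$$\dot k=Dk+v_1\{h_1,k\}+v_2\{h_2,k\}. \tag{3.2}$$

We make the following assumption on a reference triple $\bar h$ and a reference arc $\bar z$.

**(S)** The triple $\bar h$ is $C^\infty$ on a closed tube around $\bar z$, and $(\bar z,\bar u)$ is an extremal. Along it, $b=\{h_1,b\}=\{h_2,b\}=0$, and the matrix $\bar R(t):=R(t,\bar z(t))$ is positive definite.

Since $\bar u$ is interior, $\sigma=0$ along $\bar z$. Hence $c$, $Dc$ and $Db$ also vanish there. The Jacobi identity gives $R_{21}-R_{12}=Db$, so $\bar R$ is symmetric. Its positivity is the strict generalized Legendre condition. The brackets $\{h_j,b\}$ are the cubic terms that occur in Dmitruk's theory of singular extremals [10].

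**Theorem 3.1.** *Assume* (S). *There are $\delta,C,\Lambda>0$ such that the following hold whenever $\|h-\bar h\|_{C^2}\le\delta$ and $(z,u)$ is an extremal of $h$ with $\|z-\bar z\|_\infty\le\delta$.*

(a) *On $[\frac15,\frac45]$ we have $|c|\le C|b|$ and $|\sigma|\le Cb^2$.*

*If the extremal satisfies the Goh condition, then also:*

(b) *$u(t)\in\partial F$ for almost every $t$ with $b(t)\ne0$.*

(c) *If $t\in[\frac14,\frac34]$ and $b(t)\neq0$, the essential oscillation of $u$ on $[t,t+\Lambda|b(t)|]$ is at least $\rho/2$.*

(d) *Every endpoint in $(\frac14,\frac34)$ of a component of $\{b\ne0\}$ is a chattering time.*

The proof of (a) rests on a differential inequality of the kind used to prove extinction in finite time [5].

*Proof.* Let $\eta>0$ be small. By (3.2), (S) and the maximum condition, we can choose $\delta$ so that, a.e.,

$$\dot\sigma=c+b\,v^\perp,\qquad \sigma\cdot v\ge\rho|\sigma|, \tag{3.3}$$

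$$|\sigma|+|c|+|b|+|\dot b|+|\dot c-\bar Rv|\le\eta. \tag{3.4}$$

The constants below do not depend on $\eta$, which is fixed last.

*Step 1.* Put

$$G:=\bar R^{-1},\qquad E:=\sigma\cdot Gc,\qquad Q:=|c|^2+|\sigma|.$$

Then

$$\dot E=c\cdot Gc+b\,v^\perp\cdot Gc+\sigma\cdot v+\sigma\cdot G(\dot c-\bar Rv)+\sigma\cdot\dot Gc.$$

The last two terms are bounded by $C\eta|\sigma|$. Hence, for some $\kappa>0$,

$$\dot E\ge\kappa Q-Cb^2. \tag{3.5}$$

Let $w$ be the real cube root of $E$. Since $|E|\le CQ^{3/2}$, we have $w^2\le CQ$. By (3.5) there are $K,\kappa_1>0$ such that

$$\dot w=\frac{\dot E}{3w^2}\ge\kappa_1\qquad\text{a.e. on }\{|w|>K|b|\}.$$

Take $K\eta<\kappa_1$. Suppose that $w>K|b|$ at some time $t\le\frac9{10}$. Since $|\dot b|\le\eta$, the function $w-K|b|$ increases from then on. Hence $w(1)\ge\kappa_1/10$. This contradicts $|E|\le C\eta^2$ when $\eta$ is small.

The same argument backward in time excludes $w<-K|b|$ at times $t\ge\frac1{10}$. Therefore

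$$|E|\le K^3|b|^3\qquad\text{on }[\tfrac1{10},\tfrac9{10}]. \tag{3.6}$$

*Step 2.* Fix $t\in[\frac15,\frac45]$ and put $q:=Q(t)^{1/2}$. To prove (a), we may suppose $q>|b(t)|$.

On $[t,t+q]$ we have $|c|\le Cq$ and $|b|\le2q$, and so $|\dot Q|\le Cq$. Thus there is a constant $\vartheta\in(0,1]$ such that $Q\ge q^2/2$ on $I:=[t,t+\vartheta q]$. For small $\eta$, this interval lies in $[\frac1{10},\frac9{10}]$.

Let $B:=\max_I|b|$, so that $B\le|b(t)|+\eta q\le2q$. Integrating (3.5) over $I$ and using (3.6), we get

$$\tfrac12\kappa\vartheta q^3\le2K^3B^3+CqB^2\le CqB^2.$$

Hence $q\le C(|b(t)|+\eta q)$. For small $\eta$ this gives $q\le C|b(t)|$, which is (a).

*Step 3.* On $\{b\ne0\}$ define the locally Lipschitz function $u_*$ by $c+b(u_*-\bar u)^\perp=0$. Then

$$\dot\sigma=b\,(u-u_*)^\perp.$$

Suppose that $u\in F^\circ$ on a subset of $\{b\ne0\}$ of positive measure. On this subset $\sigma=0$ and $\dot\sigma=0$ a.e. Hence there is $t_0\in(0,1)$ with $b(t_0)\neq0$, $\sigma(t_0)=0$ and $u_*(t_0)\in F^\circ$.

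Near $t_0$, the Lipschitz function

$$N(t):=\max_{u'\in F}\sigma(t)\cdot(u'-u_*(t))$$

dominates a positive multiple of $|\sigma|$. The maximum is attained at $u(t)$. Therefore, a.e.,

$$\dot N=\dot\sigma\cdot(u-u_*)-\sigma\cdot\dot u_*=-\sigma\cdot\dot u_*.$$

Gronwall's lemma gives $\sigma=0$ near $t_0$, and so $u=u_*$ a.e. there. Thus $t_0\in\mathcal O(u)$, contrary to the Goh condition. This proves (b).

*Step 4.* Let $t$ be as in (c), and put $I:=[t,t+\Lambda|b(t)|]$. If $\Lambda\eta\le\frac1{20}$, then $I\subset[\frac15,\frac45]$, and $\frac12|b(t)|\le|b|\le2|b(t)|$ on $I$. By (a) and (3.4),

$$\Big|\int_I\bar Rv\,ds\Big|\le C|b(t)|+\eta|I|.$$

Since $\bar R$ and $\bar u$ are smooth and $|I|\le\Lambda\eta$, the mean of $u$ over $I$ lies within $C(\Lambda^{-1}+\eta+\Lambda\eta)$ of $\bar u(t)$. Choose $\Lambda$, and then $\eta$, so that this quantity is at most $\rho/2$.

By (b), $|u-\bar u(t)|\ge\rho$ a.e. on $I$. So $u$ stays at distance at least $\rho/2$ from its own mean, which proves (c).

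Finally, $I$ lies in the same component of $\{b\neq0\}$ as $t$. Its length tends to zero as $t$ approaches a zero of $b$. This proves (d). ∎

**Remark 3.1.** Let $I\subset[\frac14,\frac34]$ be a compact interval on which $b\neq0$. Placing the intervals of (c) end to end gives

$$\operatorname{Var}(u;I)\ge\frac1C\int_I\frac{dt}{|b(t)|}-C.$$

Since $b$ is Lipschitz, the variation diverges at least logarithmically at the times in (d).

## 4 Sufficient Conditions for Stable Chattering in (C)

Consider reference data $\bar d\in\mathcal D$ and an admissible pair $(\bar x,\bar u)$. Put $\bar M:=\nabla\phi(\bar x(0),\bar x(1))$. We use the following assumptions.

**(A1)** The data and $\bar u$ are $C^\infty$, $\bar u(t)\in F^\circ$ for all $t$, and $(\bar x,\bar u)$ is the only minimizer of $\bar d$.

**(A2)** The fields $f_1,f_2$ are linearly independent along $\bar x$. The only solution $(q,\gamma)$ of

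$$-\dot q=(\partial_xf_{\bar u})^Tq,\qquad q\cdot f_1=q\cdot f_2=0,\qquad (q(0),-q(1))=\bar M^T\gamma \tag{4.1}$$

along $\bar x$ is zero.

The second part of (A2) is the $\bar M$-normality of [18] for the linearized system with inputs $u_1,u_2$. A multiplier of $(\bar x,\bar u)$ with $\lambda=0$ would solve (4.1). So would the difference of two normal multipliers. By Lemma 2.1, the pair therefore has exactly one multiplier $(1,\bar\gamma,\bar p)$, and $b=0$ along $\bar z:=(\bar x,\bar p)$.

**(A3)** Along $\bar z$, the set of maximizers in (2.1) is exactly $F$, the matrix $R$ is positive definite, and $\{h_1,b\}=\{h_2,b\}=0$.

**(A4)** There is $\kappa>0$ such that all admissible pairs in $\mathcal T$ satisfy

$$J(x,u)-J(\bar x,\bar u)\ge\kappa\big(\|\xi\|_2^2+|\xi(0)|^2+|\xi(1)|^2\big),\qquad \xi:=x-\bar x.$$

We say that $b$ has *$k$ sign changes* if it takes nonzero values of alternating signs at $k+1$ successive points of $[\frac14,\frac34]$.

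**Theorem 4.1.** *Assume* (A1)–(A3). *Then $\bar d$ has an open neighborhood $\mathcal N\subset\mathcal D$ with the following properties.*

(i) *Every $d\in\mathcal N$ has minimizers. They are interior, all their multipliers are normal, and Theorem 3.1 applies to the corresponding extremals.*

(ii) *Let $\mathcal N_k$ consist of those $d\in\mathcal N$ for which $b$ has $k$ sign changes for every multiplier of every minimizer. Then $\mathcal N_k$ is open in $\mathcal D$.*

(iii) *If $d\in\mathcal N_k$, every minimizer of $d$ has at least $k$ chattering times.*

*Proof.* Apply Lemma 2.2 at $\bar d$. For $d$ near $\bar d$, minimizers exist. As $d\to\bar d$, all of them converge to $(\bar x,\bar u)$, and all their multipliers converge to $(1,\bar\gamma,\bar p)$.

If $U$ is a polytope, (A3) shows that the vertices outside $F$ remain non-maximizing. Hence the controls take values in $F$. Since (S) holds, we obtain (i).

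By (i), Lemma 2.2 applies at every $d\in\mathcal N$. Suppose that $d_j\notin\mathcal N_k$ and $d_j\to d\in\mathcal N_k$. Choose minimizers and multipliers of $d_j$ for which $b$ does not have $k$ sign changes. A subsequence converges to a minimizer and a multiplier of $d$, and the functions $b$ converge uniformly. The limit has $k$ sign changes, which is a contradiction. This proves (ii).

For (iii), take the multiplier given by Lemma 2.1. Strictly between two times at which $b$ has opposite signs, there is an endpoint of a component of $\{b\neq0\}$. Now apply Theorem 3.1(d). ∎

The next result shows that the sets $\mathcal N_k$ accumulate at $\bar d$. They are reached by a $C^\infty$-small change of the running cost alone.

**Theorem 4.2.** *Assume* (A1)–(A4), *and let $k\ge1$. There is a smooth function $\tilde g(t,x,u)$, affine in $u$, such that adding $\varepsilon\tilde g$ to the running cost of $\bar d$ gives a problem in $\mathcal N_k$ for all small $\varepsilon>0$.*

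*Proof.* Choose smooth covectors $\pi_1(t),\pi_2(t)$ with $\pi_i\cdot f_j(t,\bar x(t))=\delta_{ij}$.

Let $l>0$ be small. Take a smooth function $\theta$ with $|\theta|\le1$, supported in a subinterval of $[\frac14,\frac34]$ of length $l$. Require $\theta=(-1)^i$ on successive disjoint intervals $I_0,\dots,I_k$, each of length $l/(2k+2)$. Set

$$\tilde g:=-\theta(t)\,\big(\pi_1(t)\cdot(x-\bar x(t))\big)\,(u_2-\bar u_2(t)).$$

In this proof $h_i$ and $b$ denote the unperturbed functions. The perturbed ones are

$$\sigma^\varepsilon=(h_1,\ h_2+\varepsilon\theta\,\pi_1\cdot\xi),\qquad b^\varepsilon=b+\varepsilon\theta\,\pi_1\cdot f_1. \tag{4.2}$$

We shall show that the term $\varepsilon\theta$ determines the sign of $b^\varepsilon$ somewhere in each $I_i$.

Put $\mu:=\varepsilon\sqrt l$. Let $(x,u)$ be a minimizer of the perturbed problem, with multiplier $(1,\gamma,p)$. The constants below do not depend on $\varepsilon$, $l$ or $\theta$, provided that the perturbed data lie in a fixed small neighborhood of $\bar d$.

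*Step 1.* The perturbation vanishes along $\bar x$ and changes the cost of $(x,u)$ by at most $C\mu\|\xi\|_2$. Hence (A4) gives

$$\|\xi\|_2+|\xi(0)|+|\xi(1)|\le C\mu. \tag{4.3}$$

Put $y_i:=\pi_i\cdot\xi$. The state equation gives $\dot y=u-\bar u+O(|\xi|)$. Following Goh's transformation, set

$$\zeta:=z-\bar z-y_1\vec h_1(t,\bar z)-y_2\vec h_2(t,\bar z).$$

Then

$$\dot\zeta=\vec h_u(t,z)-\vec h_u(t,\bar z)+O(|\xi|+\varepsilon|\theta|). \tag{4.4}$$

With $\nu:=|p(0)-\bar p(0)|+|\gamma-\bar\gamma|$, Gronwall's lemma yields

$$\|\zeta\|_\infty\le C(\mu+\nu).$$

*Step 2.* We claim that $\nu\le C\mu$. Otherwise there is a sequence of perturbed problems converging to $\bar d$ along which $\mu/\nu\to0$.

By (4.3) and (4.4), a subsequence of $\zeta/\nu$ converges uniformly. The functions $(z-\bar z)/\nu$ converge to the same limit in $L^2$ and at both endpoints. By (4.3), this limit has the form $(0,q)$. We may also assume that $(\gamma-\bar\gamma)/\nu\to\gamma_*$, so that $|q(0)|+|\gamma_*|=1$.

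Since $u\to\bar u$ weak*, (4.4) and (2.2) give the first and last equations of (4.1) for $(q,\gamma_*)$. Furthermore $\sigma^\varepsilon/\nu\to(q\cdot f_1,q\cdot f_2)$ strongly in $L^1$. By the maximum condition,

$$\rho\int_0^1\frac{|\sigma^\varepsilon|}{\nu}\,dt\le\int_0^1\frac{\sigma^\varepsilon}{\nu}\cdot(u-\bar u)\,dt\longrightarrow0.$$

Thus $q\cdot f_1=q\cdot f_2=0$, which contradicts (A2). The claim follows, and so $\|\zeta\|_\infty\le C\mu$.

*Step 3.* Expand $b$ about $\bar z(t)$. Its derivative in the direction $\vec h_i$ is $\{h_i,b\}$, which vanishes by (A3). Hence (4.2) gives

$$b^\varepsilon(t,z(t))=\varepsilon\theta(t)+O\big(\mu+|\xi(t)|^2+\varepsilon|\xi(t)|\big).$$

By (4.3), each $I_i$ contains a time at which $|\xi|\le C\sqrt k\,\varepsilon$. At that time,

$$b^\varepsilon=\varepsilon\big[(-1)^i+O(\sqrt l)+O(k\varepsilon)\big].$$

Fix $l$ small, and then take $\varepsilon$ small. The signs alternate for every minimizer and every multiplier. ∎

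The assumptions place almost no restriction on the dynamics.

**Corollary 4.1.** *Let $f_0,\dots,f_m$ be smooth. Let $\bar x$ be the trajectory of a smooth control with values in $F^\circ$, and suppose that $f_1,f_2$ are linearly independent along $\bar x$. Fix $x(0)=\bar x(0)$ and leave $x(1)$ free. For every $k$ there are smooth costs such that the resulting problem (C), and every problem near it in $\mathcal D$, has minimizers, each with at least $k$ chattering times.*

*The same holds with both endpoints fixed at those of $\bar x$ if the linearized system with inputs $u_1,u_2$ is controllable.*

*Proof.* Let $\psi$ be an affine function that is nonnegative on $U$ and whose zero set in $U$ is $F$. Take the reference cost

$$\tfrac12|x(1)-\bar x(1)|^2+\int_0^1\big\{\tfrac12|x-\bar x(t)|^2+\psi(u)\big\}\,dt.$$

Then (A1), (A2) and (A4) hold, $\bar p=0$, and the set of maximizers is $F$. The functions $\{h_j,b\}$ are linear in $p$, so they vanish along $\bar z$.

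Finally, $c_i$ is the sum of $(x-\bar x)\cdot f_i$ and a function linear in $p$. Hence $\bar R_{ij}=f_i\cdot f_j$, and (A3) holds. Apply Theorems 4.1 and 4.2. ∎

**Example 4.1.** For $\varepsilon=0$, the problem (1.1) satisfies (A1)–(A3) with $\bar x=\bar p=0$. A tube of radius $1$ contains all its admissible trajectories. For $\varepsilon>0$ we have $b=\varepsilon(t-\frac12)$ along every extremal. Thus (1.1) belongs to the open set $\mathcal N_1$ when $\varepsilon$ is small.

**Remark 4.1.** Along the extremals in the proof of Theorem 4.1(iii), the true Hamiltonian has no second-order expansion, even after integration in $t$. Let $t_*\in(\frac14,\frac34)$ be a zero of $b$, and let $q$ be continuous with $q\cdot f_1=1$ along $x$. Test the maximum with the controls $\bar u\pm\rho e_1$. By Theorem 3.1(a), for $t$ near $t_*$,

$$\mathcal H(t,x,p+sq)+\mathcal H(t,x,p-sq)-2\mathcal H(t,x,p)\ge2\rho s-C|t-t_*|^2.$$

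The left side is nonnegative for all $t$. Its integral is therefore at least a positive multiple of $s^{3/2}$ as $s\downarrow0$.

## 5 Application to Time-Optimal Problems and to (P)

Consider the problem of steering the autonomous system

$$\dot x=f_0(x)+u_1f_1(x)+u_2f_2(x),\qquad u\in U,$$

from $a_0$ to $a_1$ in the least time $T(a_0,a_1)$.

**Theorem 5.1.** *Let $n\ge3$, and let $U\subset\mathbb R^2$ be compact and convex with $0\in\operatorname{int}U$. There are a closed ball $B\subset\mathbb R^n$, a nonempty open set $\mathcal V$ of triples $(f_0,f_1,f_2)$ in $C^2(B)$, and nonempty open sets $\Omega_0,\Omega_1\subset\mathbb R^n$ with the following property. For every system in $\mathcal V$ and all $(a_0,a_1)\in\Omega_0\times\Omega_1$, time-optimal controls exist, and each of them has a chattering time.*

*If $n=3$, the sets can be chosen so that the following also hold.*

(i) *There is a point $x_*$, depending only on the system, through which all these optimal trajectories pass. In particular,*

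$$T(a_0,a_1)=T(a_0,x_*)+T(x_*,a_1).$$

(ii) *The time $t_*$ of passage through $x_*$ is a chattering time. On $[T/4,3T/4]$, the function $|\sigma|$ is bounded above and below by positive multiples of $|t-t_*|^2$.*

(iii) *If $U=[-1,1]^2$, the control on $[T/4,3T/4]$ consists of infinitely many bang or singular arcs, accumulating only at $t_*$. If $U$ is the unit disc, then for $t\neq t_*$ in this interval the true Hamiltonian is $C^2$ near $z(t)$, and $|\mathcal H_{pp}(z(t))|$ is comparable to $|t-t_*|^{-2}$.*

*Proof of the first assertion.* Consider the system

$$\begin{aligned}&\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=1-\tfrac12(x_1^2+x_2^2)+\varepsilon x_1x_3u_2,\\ &\dot x_j=x_1x_3^{\,j-4}\quad(4\le j\le n),\end{aligned} \tag{5.1}$$

with $a_0=-e_3/2$ and $a_1=e_3/2$. For $\varepsilon=0$ we have $\dot x_3\le1$. So the minimal time is $1$, and it is attained only by $u=0$. This will be our reference problem.

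To write it in the form (C), rescale time to $[0,1]$ and adjoin a constant state $T$ with free endpoints. The fields become $Tf_i$ and the cost is $T(1)$. Use a tube of radius $\frac12$. Then (A1) holds.

To check (A2), let $(q,\gamma)$ solve (4.1). Then $q_1=q_2=0$, and $q_3,\dots,q_n$ are constant. The equation for $q_1$ gives $\sum_{j\ge4}q_j(t-\frac12)^{j-4}=0$, so $q_j=0$ for $j\ge4$. The component conjugate to $T$ vanishes at both ends and has derivative $-q_3$. Hence $q=0$ and $\gamma=0$.

The normal multiplier has $x$-component $\bar p=e_3$. We find $\bar R=I$ and $b\equiv0$, so (A3) holds.

For small $\varepsilon>0$ we have $b=\varepsilon T^2x_3p_3$. Along every extremal close to the reference one, this is negative at $t=\frac14$ and positive at $t=\frac34$. Hence (5.1) lies in $\mathcal N_1$. By openness, so do all nearby systems with nearby endpoints.

It remains to remove the restriction to the tube. Choose $B$ to contain in its interior all trajectories of duration at most $2$ of the reference system that start near $a_0$. The same then holds for nearby systems. By Theorem 4.1, nearby problems have admissible trajectories of duration close to $1$. By compactness they have time-optimal ones.

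As the data tend to the reference data, any limit of optimal trajectories is admissible and has duration at most $1$. It is therefore the reference trajectory. Thus, for data close enough to the reference, all optimal trajectories lie in the tube, and Theorem 4.1(iii) applies. ∎

For the remaining assertions we need the reverse of the estimate for $\sigma$ in Theorem 3.1(a). We continue to use rescaled time, and we absorb the constant $T$ into the fields.

Let $n=3$. Near the $x_3$-axis, define a 1-form $A$ by $A(f_0)=1$ and $A(f_1)=A(f_2)=0$. The duration of a trajectory is then $\int A$. Moreover $p=h_0A+O(|\sigma|)$, with $h_0$ close to $1$. Since $dA(f_i,f_j)=-A([f_i,f_j])$, we obtain

$$dA(f_i,f_0)=\frac{c_i}{h_0}+O(|\sigma|),\qquad dA(f_1,f_2)=-\frac{b}{h_0}+O(|\sigma|). \tag{5.2}$$

**Lemma 5.1.** *Let $n=3$. There is $\kappa>0$ such that, for all time-optimal problems close enough to the reference one, every multiplier of every optimal trajectory satisfies $|\sigma|\ge\kappa b^2$ on $[\frac14,\frac34]$.*

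The proof identifies the energy of a blow-up with a critical value in the sense of Mañé [15].

*Proof.* Otherwise there are problems tending to the reference one, optimal extremals, and times $t_j\in[\frac14,\frac34]$ such that

$$\beta_j:=|b(t_j)|>0,\qquad \sigma(t_j)/\beta_j^2\to0.$$

Along this sequence, $\beta_j\to0$ and (3.4) holds with $\eta\to0$.

Evaluate $c/\beta_j$, $\sigma/\beta_j^2$ and $b/\beta_j$ at $t_j+\beta_js$. By Theorem 3.1(a), (3.3) and (3.4), a subsequence converges locally uniformly on $\mathbb R$. The limits are bounded functions $y,\Sigma$ and a constant $\iota=\pm1$. With $u$ the weak* limit of the controls,

$$\dot y=u,\qquad \dot\Sigma=y+\iota u^\perp,\qquad \Sigma\cdot u=\max_{w\in U}\Sigma\cdot w,\qquad \Sigma(0)=0. \tag{5.3}$$

The energy $e:=\max_{w\in U}\Sigma\cdot w-\frac12|y|^2$ is constant by (5.3). Evaluating it at $s=0$ gives $e\le0$. We shall show that optimality forces $e>0$.

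Introduce coordinates $(Y,s)\in\mathbb R^2\times\mathbb R$ by

$$x=x(t_j)+\beta_j(Y-y(0),s).$$

In these coordinates, the trajectories converge to the graph of $y$. The cones of admissible directions converge to the cone over $U$.

The forms $A$ converge in $C^2$ to $dx_3/(1-\frac12(x_1^2+x_2^2))$. Together with (5.2), this shows that the pullbacks of $\beta_j^{-3}dA$ converge locally uniformly to

$$(Y_1dY_1+Y_2dY_2)\wedge ds-\iota\,dY_1\wedge dY_2.$$

This form is the differential of $\frac12|Y|^2ds-\frac\iota2(Y_1dY_2-Y_2dY_1)$. Define the corresponding action

$$\mathcal A(Y):=\int\Big\{\tfrac12|Y|^2+\tfrac\iota2\,Y\cdot\dot Y^\perp\Big\}ds.$$

Let $Y$ have the same endpoints as $y$ on a compact interval, with $\dot Y$ in a compact subset of $\operatorname{int}U$. Affine corrections tending to zero turn its graph into admissible competitors for the $j$-th trajectory. Optimality and Stokes's theorem therefore give $\mathcal A(y)\le\mathcal A(Y)$ on that interval.

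Let $\mu$ be the infimum of the mean action of closed loops with velocity in $U$. It is finite. It is negative, because a sufficiently small loop traversed in the appropriate direction has negative action.

Any two points in a bounded set can be joined in bounded time with velocities in a compact subset of $\operatorname{int}U$. By inserting repetitions of a nearly optimal loop, we see that the mean action of $y$ on $[0,S]$ has upper limit at most $\mu$ as $S\to\infty$.

Along a sequence $S\to\infty$, let $\alpha$ and $\alpha'$ be the limits of the means of $\frac12|y|^2$ and $\frac\iota2y\cdot u^\perp$. Thus $\alpha+\alpha'\le\mu$. For $\lambda>0$, the dilated curve $\lambda y(s/\lambda)$ has velocity in $U$ and can be closed up in bounded time. Hence

$$\lambda^2\alpha+\lambda\alpha'\ge\mu\qquad\text{for all }\lambda>0.$$

The minimum is therefore attained at $\lambda=1$. It follows that $\alpha'=-2\alpha$ and $\alpha=-\mu>0$.

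Finally, $\Sigma\cdot y$ is bounded, and

$$\frac d{ds}(\Sigma\cdot y)=|y|^2+\iota\,y\cdot u^\perp+\Sigma\cdot u.$$

So the mean of $\Sigma\cdot u$ tends to $-2\alpha-2\alpha'=2\alpha$. Hence $e=\alpha>0$, a contradiction. ∎

*Proof of Theorem 5.1*(i)–(iii). Let $\Psi(x)\in\mathbb R^3$ have the components $\det(f_1,f_2,X)$, where $X$ is in turn $[f_0,f_1]$, $[f_0,f_2]$ and $[f_1,f_2]$. For the system (5.1),

$$\Psi(x)=\Big(x_1,\ \ x_2+\varepsilon x_1\big(1-\tfrac12(x_1^2+x_2^2)\big),\ \ \varepsilon x_3\Big).$$

Fix $\varepsilon>0$ small enough for Lemma 5.1 to apply. The only zero of $\Psi$ is the origin, and it is nondegenerate. Hence, for $C^2$-close systems, $\Psi$ has exactly one zero $x_*$ in $B$, and $|\Psi(x)|\ge C^{-1}|x-x_*|$.

By (5.2) and Theorem 3.1(a), $|\Psi(x(t))|\le C|b(t)|$ on $[\frac14,\frac34]$. So $x(t)=x_*$ at each zero of $b$. Since $b$ changes sign and $x_3$ is strictly increasing, there is exactly one zero $t_*$ in this interval. This proves (i).

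Moreover $|b(t)|\ge C^{-1}|t-t_*|$, and the reverse inequality holds because $b$ is Lipschitz. Theorem 3.1 and Lemma 5.1 now give (ii).

For the disc, $\mathcal H=p\cdot f_0+|\sigma|$, so the claim in (iii) follows from (ii).

For the square, consider a time $t_0\ne t_*$. At most one component of $\sigma(t_0)$ vanishes. If neither does, $u$ is constant near $t_0$. Otherwise say $\sigma_1(t_0)=0$. Then $u_2$ is constant near $t_0$, and (3.3) and (3.4) give

$$\ddot\sigma_1=u_1+O(\eta).$$

Where $\sigma_1\neq0$ we have $u_1=\operatorname{sign}\sigma_1$, so $|\sigma_1|$ is strictly convex there. Consequently the zeros of $\sigma_1$ near $t_0$ form a point or an interval. On such an interval, $\ddot\sigma_1=0$ determines $u_1$ as a continuous function of $t$.

Thus at most three arcs meet a small neighborhood of $t_0$. Since $t_*$ is a chattering time, infinitely many arcs accumulate there. ∎

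We finish with the problem (P) in the plane, with no constraint on the velocity. Let $w_0,w_1,w_2\in\mathbb R^2$ be the vertices of a triangle $F$ having $0$ in its interior. Put

$$W(v):=\prod_{j=0}^2|v-w_j|^2,\qquad L_\varepsilon:=W(v)+\tfrac12|x|^2-\varepsilon\big(t-\tfrac12\big)x_1v_2.$$

The *relaxed* problem is obtained by replacing $L$ with its convex envelope $L^{**}$ in $v$.

**Theorem 5.2.** *For each sufficiently small $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that*

$$\|L-L_\varepsilon\|_{C^2([0,1]\times\mathbb R^4)}+|a_0|+|a_1|<\delta.$$

*Then the relaxed problem with $x(0)=a_0$ and $x(1)=a_1$ has minimizers, and for each of them $\dot x$ has a chattering time. The same is true of any minimizer of the unrelaxed problem. In particular, neither problem has a piecewise $C^1$ minimizer.*

*Proof.* Relaxed minimizers exist by Tonelli's theorem. For any one of them, choose measurable weights $\lambda_j$ and velocities $v_j$, $j=0,1,2$, with

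$$\dot x=\sum\lambda_jv_j,\qquad L^{**}(t,x,\dot x)=\sum\lambda_jL(t,x,v_j).$$

For an unrelaxed minimizer, take a single weight equal to $1$.

Since $|L_x|\le C(1+|x|+|v|)$, the maximum principle [17, Theorem 6.2.1] applies. It holds in normal form because the velocities are unrestricted. Thus there is an arc $p$ such that $\dot p=\sum\lambda_jL_x(t,x,v_j)$, and each $v_j$ of positive weight maximizes $p\cdot v-L(t,x,v)$.

*Step 1.* We show that $z=(x,p)\to0$ uniformly as $\varepsilon,\delta\to0$. Fine zigzags with velocities $w_j$ show that the optimal cost is at most $o(1)$. The term containing $\varepsilon$ is bounded by $C\varepsilon(1+|x|^2+W)$. Hence the cost tends to $0$, $\|x\|_2\to0$, and $\dot x$ is bounded in $L^6$. It follows that $x\to0$ uniformly and $\|\dot p\|_1\to0$.

The maximum condition gives

$$p\cdot\dot x-\sum\lambda_jL(t,x,v_j)\ge\max_jp\cdot w_j-o(1)\ge\rho|p|-o(1).$$

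After integration, $\rho|p(0)|\le o(1)(1+|p(0)|)$. Thus $p\to0$ uniformly.

*Step 2.* The zeros of $W$ are nondegenerate. For small $z$, $\varepsilon$ and $\delta$, the function $p\cdot v-L$ therefore has a unique local maximizer $V_j(t,z)$ near each $w_j$. Every global maximizer is one of these three.

The corresponding values $H_j$ have gradients $(-L_t,-L_x,V_j)$ in $(t,x,p)$. Hence they are $C^2$, and they depend continuously on $L$ in the $C^2$ norm.

Define $h_0$ and $\sigma$ by $H_j=h_0+w_j\cdot\sigma$. Then $H=\max_jH_j$ has the form (3.1). Label the velocities so that $v_j=V_j$, and put $u:=\sum\lambda_jw_j$. Then $(z,u)$ is an extremal in the sense of Section 3.

For $L=L_0$ we have

$$H_j=p\cdot w_j-\tfrac12|x|^2+O(|p|^2),$$

with a smooth remainder depending only on $p$. Thus $\sigma=\bar\sigma(p)$ with $\bar\sigma'(0)=I$. It follows that $b\equiv0$ and $\bar R=I$. Hence (S) holds with $\bar z=0$ and $\bar u=0$.

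For $L=L_\varepsilon$ we have $\sigma=\bar\sigma\big(p+\varepsilon(t-\frac12)x_1e_2\big)$, and so

$$b=\varepsilon\big(t-\tfrac12\big)\det\bar\sigma'.$$

For fixed small $\varepsilon$ and sufficiently small $\delta$, the function $b$ is therefore negative at $t=\frac14$ and positive at $t=\frac34$.

*Step 3.* It remains to verify the Goh condition. For an unrelaxed minimizer, $\mathcal O(u)$ is empty.

In general, the equation $\sigma=0$ defines a $C^2$ function $p=A(t,x)$. On the triangle with vertices $V_j(t,x,A)$,

$$L^{**}(t,x,v)=A(t,x)\cdot v-h_0(t,x,A(t,x)).$$

Near a point of $\mathcal O(u)$, we have $\sigma=0$ and $\dot x$ stays uniformly inside this triangle. So the second variation along any smooth $\xi$ supported there is nonnegative. It has the form

$$\int\big\{2\,\dot\xi\cdot A_x\xi+O(|\xi|^2)\big\}\,dt.$$

Take $\xi=\omega^{-1/2}\chi(t)(\cos\omega t,\pm\sin\omega t)$ with a cutoff $\chi$, and let $\omega\to\infty$. This gives $\partial_1A_2-\partial_2A_1=0$ along the arc on $\mathcal O(u)$. On the set $\sigma=0$,

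$$b=-\det(\sigma_p)\,(\partial_1A_2-\partial_2A_1),$$

so the Goh condition holds.

By Theorem 3.1(d), $u$ has a chattering time. Since $\dot x=\partial_ph_u(t,z)$ and $\sigma_p$ is invertible, so does $\dot x$. ∎

**Remark 5.1.** We do not claim that the unrelaxed problem in Theorem 5.2 has a minimizer, or that the minimizers found in this paper are unique. We also leave open whether stable chattering of minimizers can occur with a single input.

For two or more inputs, a second-order theory that covers the minimizers of generic problems must allow infinitely many arcs. By Theorem 5.1(iii), it must also allow a Hessian of the true Hamiltonian that is not integrable along the extremal.
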